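# When do Markov chain samples beat independent samples? The two learning rates of least-square regularized regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Least-square regularized regression; Uniformly ergodic Markov chain; Strong mixing; Learning rate; Noise cancellation

**Abstract.** Generalization bounds for dependent samples measure how much is lost in comparison with independent samples. This paper determines how much can be gained. For Sobolev-type kernels we find the excess risk of least-square regularized regression, up to a factor $1+o(1)$, for every stationary uniformly ergodic Markov chain, and more generally for every stationary sequence that is rapidly strongly mixing. Only two learning rates occur: $m$ dependent samples are worth either order $m$ or order $m^2$ independent ones. For every bounded noise with an almost everywhere continuous density, we construct a uniformly ergodic chain that has the prescribed data distribution as its stationary law and attains the second rate. No reversible uniformly ergodic chain attains it, and rapidly mixing selection from an independent stream gains nothing from its dependence.

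## 1. Introduction

Regularized least squares in a reproducing kernel Hilbert space is a standard way to recover a function from noisy values. For independent and identically distributed (i.i.d.) samples its behavior is well understood. On a ball of a Sobolev space of order $r$ in dimension $d$, it attains the minimax rate $m^{-2r/(2r+d)}$ (see [1,2]).

Much work has gone into removing independence. Modha and Masry [3] treated strongly mixing observations at the price of a reduced effective sample size. Steinwart et al. [4] proved consistency under laws of large numbers. Zou, Li and Xu [5] obtained learning rates for uniformly ergodic Markov chains. Nagaraj et al. [6] showed that least squares can lose a factor of the mixing time. Sun and Lin [7] reached rates of the i.i.d. order under strong mixing. Ziemann and Tu [8] and Ziemann et al. [9] gave conditions that keep the mixing time out of the leading term. Recently Kachaiev et al. [10] recovered the i.i.d. exponent for one-step prediction along a Markov chain.

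All these results regard the i.i.d. rate as the goal. But the question behind [5] was why algorithms do so well on Markov chain samples, and later experiments [11] reported that such samples can do better than independent ones. This suggests a sharper problem. With the data distribution and the algorithm fixed, can Markov dependence make learning faster, and which rates can it produce? Two examples show that the answer is delicate.

**Example 1.** Let $x$ be uniform on $[0,1]$, and let $y=f^*(x)+\varepsilon$ with $\varepsilon$ uniform on $\{-1,0,1\}$. Define a chain on the pairs $(x,\varepsilon)$ as follows. From $(x,1)$ go to $(x,-1)$. From any other state draw a new uniform input, with noise $0$ or $1$ equally likely. This chain is uniformly ergodic and has the required stationary law. For the kernel $e^{-|x-x'|}$, independent samples give the rate $m^{-2/3}$. We shall see that the chain gives $m^{-4/3}$.

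**Example 2.** Change one transition: from $(x,1)$ go to $(x+a \bmod 1,-1)$, where $0<a<1$. The noise sequence is the same as before, and its partial sums are still bounded. Yet, however small $a$ is, the ratio of the excess risk to the i.i.d. excess risk now tends to $1$.

We solve the problem for Sobolev-type kernels. We first obtain the exact asymptotic risk, in which dependence enters only through inputs that repeat exactly. It follows that the learning rate is either the i.i.d. rate or its square. We then show that the squared rate is available for essentially every bounded noise density, with no symmetry assumption. The chain that achieves it depends on neither the kernel nor the sample size. For an arbitrary Mercer kernel, the same chain gives a rate that does not involve the capacity of the hypothesis space.

Section 2 fixes the setting. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 lists some remaining questions.

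## 2. Preliminaries

### 2.1. Stochastic input process

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $D$ be a distribution on $\mathcal Z=\mathcal X\times\mathbb R$ with input marginal $\mu$. Write
$$y=f^*(x)+\varepsilon,\qquad \mathrm E[\varepsilon\mid x]=0,\qquad \sigma^2(x)=\mathrm E[\varepsilon^2\mid x].$$
We assume $|f^*|\le M$, $|\varepsilon|\le B$ and $\mathrm E\varepsilon^2>0$. The sample $\mathbf z=\{z_t=(x_t,y_t)\}_{t=1}^m$ is a segment of a stationary sequence $\{z_t\}_{t\in\mathbb Z}$ with marginal $D$. When $f^*$ varies, the law of $\{(x_t,\varepsilon_t)\}$ is kept fixed.

**Definition 1.** A Markov chain with transition kernel $P$ and stationary law $D$ is *uniformly ergodic* if, for some $\gamma<\infty$ and $\rho<1$,
$$\sup_{z,A}|P^t(z,A)-D(A)|\le\gamma\rho^t,\qquad t\ge1.$$

**Definition 2.** For $t\ge1$, let $\alpha(t)$ be the supremum of $|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|$ over $A\in\sigma(z_s:s\le0)$ and $A'\in\sigma(z_s:s\ge t)$. Put $\alpha(0)=1$. The sequence is *rapidly mixing* if $\alpha(t)=O(t^{-k})$ for every $k$.

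A uniformly ergodic chain has $\alpha(t)\le\gamma\rho^t$, so it is rapidly mixing. The same is true of geometrically ergodic chains and of functions of them.

For a rapidly mixing sequence with nonatomic $\mu$, each input occurs only finitely often (Lemma 5). We can therefore define the number of occurrences of $x_0$ and their total noise:
$$L=\#\{t\in\mathbb Z:x_t=x_0\},\qquad W=\sum_{t:\,x_t=x_0}\varepsilon_t .$$
Put
$$v(x)=\mathrm E\big[W^2/L\mid x_0=x\big],\qquad w(x)=-\sum_{t\in\mathbb Z}|t|\,\mathrm E\big[\varepsilon_0\varepsilon_t\mathbf 1_{\{x_t=x_0\}}\mid x_0=x\big].$$

**Definition 3.** The sequence is *cancelling* if $W=0$ almost surely.

### 2.2. Regularized regression algorithms

Let $K$ be a Mercer kernel on $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H$ and $\kappa^2=\sup_xK(x,x)$. The algorithm is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{t=1}^m\big(f(x_t)-y_t\big)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$
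Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\|f\|_m^2=m^{-1}\sum_{t=1}^mf(x_t)^2$. With $\mathcal E(f)=\int(f(x)-y)^2\,dD$, the expected excess risk is
$$R_m(\lambda)=\mathrm E\big[\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\big]=\mathrm E\|f_{\mathbf z,\lambda}-f^*\|_\mu^2 .$$
The same quantity for i.i.d. samples from $D$ is denoted by $R_m^{\rm iid}(\lambda)$. The regularization error is
$$\mathcal D(\lambda)=\min_{f\in\mathcal H}\big\{\|f-f^*\|_\mu^2+\lambda\|f\|_K^2\big\},$$
and $f_\lambda$ is its minimizer.

We also use the Hilbert norm $\|f\|_\lambda^2=\|f\|_\mu^2+\lambda\|f\|_K^2$ on $\mathcal H$. Define $T$ by $\langle Tf,f'\rangle_K=\langle f,f'\rangle_\mu$, and put
$$g_x=(T+\lambda)^{-1}K(x,\cdot),\qquad n_\lambda(x)=\|g_x\|_\mu^2 .$$
Then $\langle g_x,f\rangle_\lambda=f(x)$ for all $f\in\mathcal H$.

**Definition 4.** Let $r>d/2$. The pair $(K,\mu)$ is *regular of order $r$* if:

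(a) $\mathcal X=[0,1]^d$, and $\mu$ has a density bounded above and away from zero;

(b) $\mathcal H$ is the Sobolev space $H^r(\mathcal X)$, with an equivalent norm;

(c) for every real $\chi\in C_c^\infty(\mathbb R^d)$, the operator $M_\chi f=\chi f$ on $\mathcal H$ differs from its adjoint by a compact operator.

In this case we put $p=d/(2r)\in(0,1)$.

**Remark 1.** Condition (c) says that the inner product is local at small scales. For the usual Sobolev norms of integer order, it follows from the Leibniz rule and Rellich's theorem.

It also holds for the Matérn kernels, whose Fourier transform is a multiple of $\langle\omega\rangle^{-2r}$, where $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. Indeed, $M_\chi$ is then a compression of multiplication by $\chi$ on $H^r(\mathbb R^d)$. Up to normalization, the latter is unitarily equivalent to the operator on $L^2(\mathbb R^d)$ with kernel $\hat\chi(\omega-\omega')\langle\omega\rangle^r/\langle\omega'\rangle^r$. Subtract the self-adjoint kernel $\hat\chi(\omega-\omega')$. What remains is bounded by a rapidly decreasing function of $\omega-\omega'$, divided by $\langle\omega'\rangle$. Its part with $|\omega'|\le N$ is Hilbert–Schmidt, and the rest has norm $O(1/N)$. So it is compact.

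**Definition 5.** A choice $\lambda=\lambda(m)$ is *admissible* if $\lambda\to0$ and, for some $\delta\in(0,1)$, we have $\lambda^{-p}\le m^{1-\delta}$ for all large $m$.

The effective dimension of (1) has order $\lambda^{-p}$, so admissibility keeps it below the sample size.

## 3. Main results

Our first theorem gives the learning curve of (1). It requires no joint densities, and it allows the noise to depend on the whole input sequence.

**Theorem 1.** *Let $(K,\mu)$ be regular, the sequence rapidly mixing, and $\lambda$ admissible. Then, uniformly over all measurable targets with $|f^*|\le M$,*
$$R_m(\lambda)=(1+o(1))\Big\{\|f_\lambda-f^*\|_\mu^2+V_m(\lambda)\Big\},\tag{2}$$
*where*
$$V_m(\lambda)=\begin{cases}\dfrac1m\displaystyle\int v\,n_\lambda\,d\mu\ \asymp\ \dfrac{\lambda^{-p}}{m}&\text{if the sequence is not cancelling,}\\[3mm]\dfrac1{m^2}\displaystyle\int w\,n_\lambda\,d\mu\ \asymp\ \dfrac{\lambda^{-p}}{m^2}&\text{if it is cancelling.}\end{cases}\tag{3}$$

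Here $\asymp$ denotes two-sided bounds for large $m$, with positive constants that may depend on $K$ and on the law of $\{(x_t,\varepsilon_t)\}$.

**Corollary 1.** *Let $(K,\mu)$ be regular and the sequence rapidly mixing. Put $m_e=m^2$ if the sequence is cancelling, and $m_e=m$ otherwise. Then $\lambda=m_e^{-2r/(2r+d)}$ is admissible and gives*
$$\sup_{\|f^*\|_K\le1}R_m(\lambda)\asymp m_e^{-2r/(2r+d)}.$$
*No admissible choice gives a smaller order.*

**Remark 2.** For i.i.d. samples, exact learning curves of the form (2) were obtained by Li et al. [12]. For local smoothers, Robinson [13] showed that mixing does not change the asymptotic variance when suitable joint densities exist. Hart [14] called this effect whitening by windowing. The closest precedent for the function $v$ is due to Sköld and Roberts [15], who found that Metropolis rejections inflate the variance of kernel density estimates.

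For one fixed additive functional, the alternative between linear and bounded variance goes back to Leonov [16]. In (1), however, the resolution changes with $m$. A sequence might conceivably suppress the noise at fine scales and leave it at coarse ones, which would give an intermediate rate. Theorem 1 shows that this cannot happen.

The next corollary identifies large classes of sequences that cannot improve the rate.

**Corollary 2.** *Under the assumptions of Theorem 1, the following hold.*

(i) *If inputs almost surely never repeat, then $R_m/R_m^{\rm iid}\to1$.*

(ii) *If $x_t=x_0$ almost surely implies $y_t=y_0$, then $\liminf R_m/R_m^{\rm iid}\ge1$.*

(iii) *Suppose that the sequence is a Markov chain and that $P$ has norm $\theta<1$ on the centered functions in $L^2(D)$. Then the sequence is not cancelling, and*
$$\liminf R_m/R_m^{\rm iid}\ge\frac{1-\theta}{1+\theta}.$$
*A uniformly ergodic chain has $\theta^2\le2\gamma\rho$. If it is reversible, then $\theta\le\rho$.*

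(iv) *If $y$ is integer-valued and $f^*$ is irrational on a set of positive measure, then the sequence is not cancelling.*

**Remark 3.** Part (i) explains the good performance that motivated [5]: to first order, such a chain is exactly as good as an i.i.d. sample.

Part (ii) covers stationary, rapidly mixing selection from an i.i.d. stream with a continuous input law. The selection may use the labels, repeat points and reject any proportion of the candidates. In this setting, an asymptotic gain from a scheme like that of [11] must come from a change in the stationary law. Supervised thinning [17] is not covered, because its output is designed for a given $m$.

Part (iii) shows that the normalization $\gamma\rho<1/2$ adopted in [5] is a real restriction, since it excludes all chains with the faster rate. The constant in (iii) is sharp. To see this, take $f^*=0$ and symmetric noise. At each step, reverse the sign of the noise at the same input with probability $\theta$, and otherwise draw afresh from $D$.

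We now show that the faster rate is widely attainable. In the next two theorems, $\mathcal X$ and $\mu$ are arbitrary.

**Theorem 2.** *Suppose that there are $c_0,c_1>0$ such that, for $\mu$-almost every $x$, the law of $\varepsilon$ given $x$ has a lower semicontinuous density that is at least $c_0$ on some interval of length $2c_1$. Then there are an integer $n$ and a uniformly ergodic Markov chain on $\mathcal Z$, with stationary law $D$, whose stationary trajectory splits into consecutive blocks with the following properties.*

(i) *Each block has length $n$ or $n+1$.*

(ii) *On each block the input is constant and the noise sums to zero.*

(iii) *Given the positions of the blocks, different blocks are independent and their inputs have law $\mu$.*

*The numbers $n,\gamma,\rho$ depend only on $B,c_0,c_1$.*

The hypothesis holds whenever the noise is independent of $x$ and has an almost everywhere continuous density, because that density agrees almost everywhere with its lower semicontinuous envelope. For every regular pair $(K,\mu)$ the chain is cancelling, so Corollary 1 gives the rate $m^{-4r/(2r+d)}$. For general kernels we have the following bound.

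**Theorem 3.** *For the chain of Theorem 2, every Mercer kernel, every $\lambda>0$ and every $m\ge4n$,*
$$R_m(\lambda)\le4\Big(1+\frac{2(n+1)\kappa^2}{\lambda m}\Big)^2\Big(\mathcal D(\lambda)+\frac{2nB^2}{m}\Big).$$
*In particular, if $\mathcal D(\lambda)\le C_0\lambda^\beta$ with $0<\beta\le1$, then $R_m(1/m)=O(m^{-\beta})$.*

**Remark 4.** Under the same condition on $\mathcal D$ and a covering exponent $s$, the rate proved in [5] is $m^{-\beta/((1+\beta)(2+s))}$. For $\beta=1$, the Sobolev spaces with $s=d/r$ show that i.i.d. samples cannot in general give more than $m^{-2/(2+s)}$. Theorem 3 gives $m^{-1}$ with no capacity assumption.

The chain is built from $D$, so Theorems 2 and 3 describe what dependence can do and do not provide a sampler for an unknown distribution. This is unavoidable. A procedure that sees only $O(m)$ i.i.d. examples is subject to the i.i.d. minimax bound.

**Remark 5.** Cancelling errors by negative dependence is the antithetic idea of Hammersley and Morton [18]. Couplings with a constant sum are studied under the name of complete mixability [19], and they are known to exist for densities that are bounded below on an interval containing all the mass [20].

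Such a coupling does not by itself give a Markov chain on $\mathcal Z$, because the current noise value must carry the memory of the block. In effect we construct a measure-preserving map of the noise space whose orbits have length $n$ or $n+1$ and sum to zero. This is a version with bounded orbits, for our class of laws, of Kwapień's theorem that a bounded centered function is a coboundary [21]. The proof borrows the Baire category form of convex integration, as used by De Lellis and Székelyhidi [22].

## 4. Proof of main results

We need seven lemmas. The first is due to Dehling and Philipp [23], and the second is standard. Lemmas 2–5 assume that $(K,\mu)$ is regular and that the sequence is rapidly mixing. The letters $c,C$ denote positive constants independent of $m$, $\lambda$, $x$ and $f^*$.

**Lemma 1.** *Let $U$ and $U'$ be bounded measurable functions of $z_0$ and $z_t$ respectively, with values in a separable Hilbert space. Then*
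$$\big|\mathrm E\langle U,U'\rangle-\langle\mathrm EU,\mathrm EU'\rangle\big|\le15\,\alpha(|t|)\,\|U\|_\infty\|U'\|_\infty .$$

**Lemma 2.** *Let $0<\lambda\le1$ and $h=\lambda^{1/(2r)}$. Every $f\in\mathcal H$ has an extension $F$ to $\mathbb R^d$ with*
$$\int(1+h|\omega|)^{2r}|\hat F(\omega)|^2d\omega\le C\|f\|_\lambda^2.\tag{4}$$
*If $Q$ runs over a grid of cubes of side $\ell$, then every $G\in H^r(\mathbb R^d)$ satisfies*
$$\ell^d\sum_Q\sup_Q|G|^2\le C\int(1+\ell|\omega|)^{2r}|\hat G(\omega)|^2d\omega.\tag{5}$$

Inequality (4) holds because Stein's extension operator [24] is bounded on both $L^2$ and $H^r$. Inequality (5) is the Sobolev embedding on unit cubes, summed and rescaled.

**Lemma 3.** *For small $\lambda$ and all $x$,*
$$c\lambda^{-p}\le n_\lambda(x)\le\|g_x\|_\lambda^2\le C\lambda^{-p}.$$
*If $x\ne x'$, then $\lambda^p\langle g_x,g_{x'}\rangle_\mu\to0$ as $\lambda\to0$.*

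**Proof.** Put $k_\lambda(x)=\|g_x\|_\lambda^2=\sup_ff(x)^2/\|f\|_\lambda^2$. Inequalities (4) and (5) with $\ell=h$ give $k_\lambda(x)\le Ch^{-d}=C\lambda^{-p}$. A smooth bump of height one and width $h$ at $x$ has squared $\lambda$-norm at most $Ch^d$. Hence $k_\lambda(x)\ge c\lambda^{-p}$.

For $N>1$ and $t\ge0$,
$$\frac{t}{(t+\lambda)^2}\ge\frac1{t+N\lambda}-\frac1{N(t+\lambda)}.$$
Applying this to $T$, we obtain for $N\lambda\le1$
$$n_\lambda(x)\ge k_{N\lambda}(x)-k_\lambda(x)/N\ge(cN^{-p}-C/N)\lambda^{-p}.$$
Since $p<1$, a large fixed $N$ proves the first assertion.

Let $u=\lambda^{p/2}g_x$. The vectors $\sqrt\lambda\,u$ are bounded in $\mathcal H$ and tend to zero in $L^2(\mu)$, so they tend weakly to zero in $\mathcal H$. If $\chi$ is smooth and $\chi(x)=0$, then
$$\|\chi u\|_\lambda^2=\langle u,\chi^2u\rangle_\lambda+\big\langle(M_\chi-M_\chi^*)\sqrt\lambda\,u,\ \chi\sqrt\lambda\,u\big\rangle_K .$$
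The first term is zero by the reproducing property. The second tends to zero by Definition 4(c).

Now put $u'=\lambda^{p/2}g_{x'}$, and choose $\chi$ with $\chi(x)=0$ and $\chi(x')=1$. Then
$$\langle u,u'\rangle_\mu=\langle\chi u,u'\rangle_\mu+\langle u,(1-\chi)u'\rangle_\mu\to0.\qquad\square$$

**Lemma 4.** *For admissible $\lambda$ there are numbers $\eta_m\to0$ and events $\Omega_m$, with $\mathrm P(\Omega_m^c)=O(m^{-k})$ for every $k$, on which*
$$\big|\|f\|_m^2-\|f\|_\mu^2\big|\le\eta_m\|f\|_\lambda^2\qquad\text{for all }f\in\mathcal H.$$

**Proof.** Divide $\mathcal X$ into cubes $Q$ of side $\ell=1/\lceil m^{(1-\delta/2)/d}\rceil$. Then $\mu(Q)\asymp m^{-1+\delta/2}$ and $\ell/h\to0$. Let $\Omega_m$ be the event that the empirical mass of each cube differs from $\mu(Q)$ by at most $m^{-\delta/8}\mu(Q)$.

Split the times into residue classes modulo $q=\lceil m^{\delta/8}\rceil$. By the definition of $\alpha$,
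$$\mathrm E\big|\mathrm P(x_q\in Q\mid z_s,\ s\le0)-\mu(Q)\big|\le2\alpha(q).$$
So the indicators of $Q$ along one class are within total variation distance $2m\alpha(q)$ of independent indicators. Their expected sum is at least $cm^{3\delta/8}$. By Chernoff's bound, a relative deviation of $m^{-\delta/8}$ has probability at most $2\exp(-cm^{\delta/8})+2m\alpha(q)$. A union bound over cubes and classes gives the estimate for $\mathrm P(\Omega_m^c)$.

Write the extension in (4) as $F_1+F_2$, where $F_1$ contains the frequencies $|\omega|\le1/\ell$. Apply (5) to $\ell\nabla F_1$ and to $F_2$. This gives
$$\ell^d\sum_Q(\operatorname{osc}_Qf)^2\le C\int_{\ell|\omega|\le1}(\ell|\omega|)^2|\hat F|^2+C\int_{\ell|\omega|>1}(\ell|\omega|)^{2r}|\hat F|^2\le C(\ell/h)^{2\min(1,r)}\|f\|_\lambda^2 .$$
Let $\bar f$ be the step function that agrees with $f$ at the centers of the cubes. On $\Omega_m$, both $\|f-\bar f\|_m$ and $\|f-\bar f\|_\mu$ are $o(1)\|f\|_\lambda$, uniformly in $f$. Also $|\|\bar f\|_m^2-\|\bar f\|_\mu^2|\le m^{-\delta/8}\|\bar f\|_\mu^2$. The lemma follows. □

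**Lemma 5.** (i) *We have $\mathrm P(x_t=x_0)\le15\alpha(|t|)$. In particular $\mathrm EL<\infty$.*

(ii) *For bounded measurable $\varphi$,*
$$\sum_t\mathrm E\big[\varepsilon_0\varepsilon_t\varphi(x_0)\mathbf 1_{\{x_t=x_0\}}\big]=\int v\varphi\,d\mu.$$

(iii) *If the sequence is cancelling, then every bounded measurable map $\varphi$ from $\mathcal X$ to a separable Hilbert space satisfies*
$$\mathrm E\Big\|\sum_{t=1}^m\varepsilon_t\varphi(x_t)\Big\|^2\le C\|\varphi\|_\infty^2\qquad\text{for all }m.$$

**Proof.** (i) Apply Lemma 1 to the vectors $(\mathbf 1_Q(x_0))_Q$ and $(\mathbf 1_Q(x_t))_Q$ for a grid of cubes. We obtain $\mathrm P(x_t=x_0)\le15\alpha(|t|)+\sum_Q\mu(Q)^2$. Now let the mesh tend to zero.

(ii) Let $L_s,W_s$ be defined as $L,W$, with $x_s$ in place of $x_0$. Put
$$G(s,t)=\mathbf 1_{\{x_s=x_t\}}\varepsilon_s\varphi(x_s)W_s/L_s.$$
Stationarity gives $\sum_t\mathrm EG(0,t)=\sum_t\mathrm EG(t,0)$, and both series converge absolutely by (i). The left side is $\mathrm E[\varepsilon_0W\varphi(x_0)]$. The right side is $\mathrm E[\varphi(x_0)W^2/L]$.

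(iii) An input all of whose occurrences lie in $\{1,\dots,m\}$ contributes zero to the sum. So the norm of the sum is at most $B\|\varphi\|_\infty\sum_{t=1}^mI_t$, where $I_t$ indicates that $x_t$ also occurs outside $\{1,\dots,m\}$. By (i),
$$\mathrm EI_t\le30\sum_{i\ge\min(t,m+1-t)}\alpha(i).$$
Minkowski's inequality bounds the $L^2$ norm of $\sum_tI_t$ by $2\sum_{j\ge1}(30\sum_{i\ge j}\alpha(i))^{1/2}$, which is finite. □

The last two lemmas concern one centered law $\nu$ on $[-B,B]$. We assume that it has a lower semicontinuous density $\psi$ with $\psi\ge c_0$ on an interval $J=(a-c_1,a+c_1)$. Let
$$\Sigma_l=\{u\in\mathbb R^l:u_1+\dots+u_l=0\}.$$
Densities on $\Sigma_l$ refer to its $(l-1)$-dimensional Lebesgue measure.

**Lemma 6.** *There is $n=n(B,c_0,c_1)\ge3$ such that, for every $l\ge n$, some lower semicontinuous probability density on $\Sigma_l$ has coordinate marginals that add up to $l\nu$.*

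**Proof.** Put $k=\lceil8B/c_1\rceil$. Fix an exchangeable random vector $V\in\Sigma_k$ with a continuous density supported in $[-c_1/2,c_1/2]^k$. Its coordinates are centered, and their density is continuous and bounded by some $C_1=C_1(B,c_1)$. Choose $n>k$ with $nc_0\ge kC_1$, and let $l\ge n$.

Let $\mathcal S$ be the set of centered probability laws on $[-2B,2B]$. It is convex and weakly compact. Given $s\in\mathcal S$, take $S\sim s$ independent of $V$, and let $\phi_s$ be the density of $a+V_1-S/k$. This density is continuous, bounded by $C_1$, supported in $J$, and has mean $a$. Therefore
$$\psi_s=\frac{l\psi-k\phi_s}{l-k}$$
is a lower semicontinuous probability density on $[-B,B]$ with mean $-ka/(l-k)$.

Cut $[-B,B]$ into $l-k$ consecutive intervals of equal $\psi_s$-mass. Draw $Y_j$ from $\psi_s$ conditioned on the interior of the $j$th interval, independently of each other and of $V$. The variable $S'=\sum_jY_j+ka$ is centered, and its range has length at most $2B$. So its law belongs to $\mathcal S$.

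The map $s\mapsto\operatorname{law}(S')$ is weakly continuous. Indeed, the law with density $\psi_s$ depends continuously on $s$, and weak convergence implies almost everywhere convergence of quantile functions. By the Schauder–Tychonoff theorem, the map has a fixed point $s$. For this $s$, put
$$u=\big(Y_1,\dots,Y_{l-k},\ a+V_1-S'/k,\dots,a+V_k-S'/k\big).$$
Then $u\in\Sigma_l$, and its marginal densities add up to $(l-k)\psi_s+k\phi_s=l\psi$. Finally, $(Y,V)\mapsto u$ is an affine bijection onto $\Sigma_l$, and the density of $(Y,V)$ is a product of nonnegative lower semicontinuous functions. □

Let $\mathcal M$ be the set of measures $\Gamma$ on the disjoint union $\Sigma_n\sqcup\Sigma_{n+1}$ that are supported on $\{\max_i|u_i|\le B\}$ and give mass $1/(2n+1)$ to each component. It is compact and metrizable in the weak topology.

Each $\Gamma\in\mathcal M$ defines a probability $\hat\Gamma$ on pairs $(u,i)$, where $i$ is a coordinate position of $u$, by
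$$\int G\,d\hat\Gamma=\int\sum_iG(u,i)\,d\Gamma(u).$$
We call $\Gamma$ a *plan for $\nu$* if $u_i$ has law $\nu$ under $\hat\Gamma$. We call the plan *pure* if $(u,i)$ is $\hat\Gamma$-almost surely a measurable function of the single number $u_i$.

**Lemma 7.** *There is a pure plan for $\nu$.*

**Proof.** *Step 1: Measuring impurity.* Fix finitely many functions $\Lambda(u,i)$ that together determine $(u,i)$, are smooth in $u$, and take values in $[0,1]$ when $\max_j|u_j|\le B$. We may take rescalings of the length of $u$, of $i$, and of each coordinate of $u$, with $u_{n+1}=0$ on $\Sigma_n$. For each of them define
$$F_\Lambda(\Gamma)=\inf_{\varphi\in C([-B,B])}\int\big(\Lambda(u,i)-\varphi(u_i)\big)^2d\hat\Gamma .$$
The infimum is unchanged if $\varphi$ ranges over bounded measurable functions. Hence a plan is pure exactly when all the $F_\Lambda$ vanish. Each $F_\Lambda$ is upper semicontinuous, being an infimum of continuous functions.

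Let $\mathcal P$ be the set of plans for $\nu$ that have a lower semicontinuous density. It is nonempty by Lemma 6, applied with $l=n$ and $l=n+1$. Its closure $\overline{\mathcal P}$ is compact and consists of plans for $\nu$. The continuity points of a semicontinuous function on a compact metric space form a dense $G_\delta$ set. So the restrictions of the $F_\Lambda$ to $\overline{\mathcal P}$ have a common continuity point $\Gamma^*$.

Fix $\Lambda$, write $F=F_\Lambda$, and put $\tau=1/(2n+2)$. We shall prove that every weak neighborhood of every $q\in\mathcal P$ contains some $q'\in\mathcal P$ with
$$F(q')\le F(q)-\tau^2F(q)^2/4.\tag{6}$$
Letting $q$ and $q'$ tend to $\Gamma^*$ then gives $F(\Gamma^*)=0$, which proves the lemma. In proving (6) we may assume $F(q)>0$.

*Step 2: An oscillation that preserves $\nu$.* Let $\pi_i$ denote the operation of taking the $i$th marginal density. Sums over $i$ below include both components.

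Fix $0<\eta<F(q)$. Since $q$ is lower semicontinuous, we can choose a smooth $q_0$ with $0\le q_0\le q$ and compact support in the open set $\{q>0\}$, such that $\psi_0=\sum_i\pi_iq_0$ has integral greater than $1-\eta$. Choose a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $\{\psi_0>0\}$, such that $\int\chi\psi_0>1-\eta$. Define
$$\bar\Lambda=\frac{\sum_i\pi_i\big(\Lambda(\cdot,i)q_0\big)}{\psi_0},\qquad \Psi_i(u)=q_0(u)\,\chi(u_i)\big(\Lambda(u,i)-\bar\Lambda(u_i)\big),$$
with $\bar\Lambda=0$ where $\psi_0=0$. The $\Psi_i$ are smooth, $|\Psi_i|\le q_0$, and
$$\sum_i\pi_i\Psi_i=0.\tag{7}$$
By (7), and since $|\Lambda-\bar\Lambda|\le1$,
$$G:=\sum_i\int\Lambda(u,i)\Psi_i(u)\,du=\sum_i\int q_0(u)\chi(u_i)\big(\Lambda(u,i)-\bar\Lambda(u_i)\big)^2du\ge F(q)-\eta.\tag{8}$$

On $\Sigma_l$, let $\partial_i$ and $\partial_i'$ be the derivatives in the directions $e_i-e_{i+1}$ and $e_i-e_{i+2}$, with indices modulo $l$. Since $l\ge3$, the only coordinate in which both directions are nonzero is the $i$th. Integration by parts therefore gives, for smooth compactly supported $\Theta$,
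$$\pi_j(\partial_i\partial_i'\Theta)=\mathbf 1_{\{j=i\}}(\pi_i\Theta)''.\tag{9}$$
For large $N$ put
$$q_N=q-\frac{\tau}{N^2}\sum_i\partial_i\partial_i'\big(\Psi_i(u)\cos(Nu_i)\big)=q+\tau\sum_i\Psi_i(u)\cos(Nu_i)+O(1/N).$$
The error term is uniform and vanishes outside the support of $q_0$. On that support, $q$ is bounded away from zero and $\tau\sum_i|\Psi_i|\le q/2$. Hence $q_N\ge0$ for large $N$.

The function $q_N$ is lower semicontinuous and has the same mass as $q$ on each component. By (9) and (7),
$$\sum_j\pi_j(q_N-q)=-\frac{\tau}{N^2}\Big(\cos(N\,\cdot)\sum_i\pi_i\Psi_i\Big)''=0.$$
Thus $q_N\in\mathcal P$. By the Riemann–Lebesgue lemma, $q_N\to q$ weakly.

*Step 3: The oscillation lowers $F$.* Choose a continuous $\varphi$ that attains $F(q)$ within $\eta$. In the definition of $F(q_N)$, use the test function $\varphi+\tau G\cos(N\,\cdot)$.

For $i\ne j$, the linear forms $u_i\pm u_j$ do not vanish identically on $\Sigma_l$. So the Riemann–Lebesgue lemma and (7) give
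$$\int\big(\Lambda-\varphi(u_i)\big)\cos(Nu_i)\,d\hat q_N\to\frac\tau2\sum_i\int\big(\Lambda-\varphi(u_i)\big)\Psi_i\,du=\frac{\tau G}2 .$$
Also $\int\cos^2(Nt)\,d\nu(t)\to1/2$. Expanding the square, we obtain
$$\limsup_NF(q_N)\le F(q)+\eta-\tau^2G^2+\tau^2G^2/2 .$$
By (8), this implies (6) when $\eta$ is small and $N$ is large. □

**Proof of Theorem 1.** Put $b=f^*-f_\lambda$ and
$$\xi=\frac1m\sum_{t=1}^m\varepsilon_tg_{x_t},\qquad\zeta=\frac1m\sum_{t=1}^m\big(b(x_t)g_{x_t}-\mathrm E[b(x_0)g_{x_0}]\big).$$
Both vectors are centered.

*Step 1: The variance of $\xi$.* Define
$$a_t=\mathrm E\big[\varepsilon_0\varepsilon_t\langle g_{x_0},g_{x_t}\rangle_\mu\big],\qquad\bar a_t=\mathrm E\big[\varepsilon_0\varepsilon_tn_\lambda(x_0)\mathbf 1_{\{x_t=x_0\}}\big].$$
By Lemmas 1, 3 and 5(i), both are at most $C\lambda^{-p}\alpha(|t|)$ in absolute value. For fixed $t$, Lemma 3 and dominated convergence give $\lambda^p(a_t-\bar a_t)\to0$. Hence
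$$\sum_t(1+|t|)\,|a_t-\bar a_t|=o(\lambda^{-p}).\tag{10}$$
By stationarity,
$$A_m:=m^2\,\mathrm E\|\xi\|_\mu^2=m\sum_ta_t-\sum_t\min(|t|,m)\,a_t.\tag{11}$$

Suppose first that the sequence is not cancelling. Then $v\ge0$ and $\int v\,d\mu>0$. Lemmas 5(ii) and 3 give
$$\sum_t\bar a_t=\int vn_\lambda\,d\mu\asymp\lambda^{-p}.$$
So (10) and (11) yield $A_m=(1+o(1))\,m\int vn_\lambda\,d\mu$. Moreover, Lemma 1 applied in the norm $\|\cdot\|_\lambda$ gives $\mathrm E\|\xi\|_\lambda^2\le C\lambda^{-p}/m$.

Suppose next that the sequence is cancelling. Lemma 5(iii) gives
$$A_m\le m^2\,\mathrm E\|\xi\|_\lambda^2\le C\lambda^{-p}$$
for every $m$. Fix $\lambda$ for the moment and let $m\to\infty$ in (11). We find that $\sum_ta_t=0$ *exactly*, for every small $\lambda$, and that $A_m\to A_\infty:=-\sum_t|t|a_t$. Two consecutive partial sums differ by one term, so $a_0\le2A_m+2A_{m+1}$. Therefore
$$C\lambda^{-p}\ge A_\infty\ge a_0/4\ge c\lambda^{-p}.$$
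Returning to $\lambda=\lambda(m)$, we conclude from (10) and (11) that
$$A_m=A_\infty+o(\lambda^{-p})=\int wn_\lambda\,d\mu+o(\lambda^{-p}).$$

In both cases we have proved the orders stated in (3), together with
$$\mathrm E\|\xi\|_\mu^2=(1+o(1))V_m,\qquad\mathrm E\|\xi\|_\lambda^2\le CV_m.\tag{12}$$

*Step 2: The size of $\zeta$.* Since $\lambda\|f_\lambda\|_K^2\le M^2$, we have $\|b\|_\infty\le M+\kappa M/\sqrt\lambda$. This is bounded by a power of $m$.

At lags below $m^{\delta/2}$, the Cauchy–Schwarz inequality bounds the covariances of the summands of $\zeta$ by $C\lambda^{-p}\|b\|_\mu^2$. At larger lags we use Lemma 1 and rapid mixing. Since $\lambda^{-p}\le m^{1-\delta}$, we obtain
$$\mathrm E\|\zeta\|_\lambda^2\le Cm^{-\delta/2}\|b\|_\mu^2+O(m^{-3}).\tag{13}$$

*Step 3: Linearization.* Define a self-adjoint operator $S$ on $(\mathcal H,\|\cdot\|_\lambda)$ by
$$\langle Sf,f'\rangle_\lambda=\langle f,f'\rangle_m+\lambda\langle f,f'\rangle_K.$$
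The first-order conditions for $f_{\mathbf z,\lambda}$ and $f_\lambda$ are
$$\langle Sf_{\mathbf z,\lambda},f\rangle_\lambda=\frac1m\sum_{t=1}^my_tf(x_t),\qquad\lambda\langle f_\lambda,f\rangle_K=\langle b,f\rangle_\mu\qquad(f\in\mathcal H).$$
They imply $S(f_{\mathbf z,\lambda}-f_\lambda)=\xi+\zeta$.

Put $\Delta=f_{\mathbf z,\lambda}-f_\lambda-\xi$. On $\Omega_m$ we have $\|S-I\|\le\eta_m$ by Lemma 4. So for large $m$,
$$\|\Delta\|_\mu\le\|\Delta\|_\lambda\le2\eta_m\|\xi\|_\lambda+2\|\zeta\|_\lambda\qquad\text{on }\Omega_m.$$
Off $\Omega_m$, the norm $\|\Delta\|_\mu$ is bounded by a power of $m$, because $\lambda\|f_{\mathbf z,\lambda}\|_K^2\le(M+B)^2$. Since $V_m\ge cm^{-2}$, estimates (12) and (13) give
$$\mathrm E\|\Delta\|_\mu^2=o\big(\|b\|_\mu^2+V_m\big).$$
Finally, $f_{\mathbf z,\lambda}-f^*=\xi-b+\Delta$ and $\mathrm E\|\xi-b\|_\mu^2=\|b\|_\mu^2+\mathrm E\|\xi\|_\mu^2$. The triangle inequality gives (2). All the estimates are uniform over $|f^*|\le M$. □

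**Proof of Corollary 1.** The eigenvalues $t_i$ of $T$ are the squared singular values of the embedding of $\mathcal H$ in $L^2(\mu)$. They satisfy $t_i\asymp i^{-1/p}$ (see [25]). Hence
$$\sup_{\|f^*\|_K\le1}\|f_\lambda-f^*\|_\mu^2=\max_i\frac{\lambda^2t_i}{(t_i+\lambda)^2}\asymp\lambda .$$
By Theorem 1 with $M=\kappa$, the worst risk has order $\lambda+\lambda^{-p}/m_e$. Its smallest order is $m_e^{-1/(1+p)}=m_e^{-2r/(2r+d)}$, attained at $\lambda=m_e^{-1/(1+p)}$. This choice is admissible because $\lambda^{-p}\le m^{2p/(1+p)}$ and $p<1$. □

**Proof of Corollary 2.** Theorem 1 applies to i.i.d. samples, with $v=\sigma^2$.

In case (i), $L=1$ and $W=\varepsilon_0$, so again $v=\sigma^2$. In case (ii), $W=L\varepsilon_0$, so $v\ge\sigma^2$. In case (iv), $W+Lf^*(x_0)$ is an integer, so $W\ne0$ whenever $f^*(x_0)$ is irrational.

For (iii), let $\varphi\in L^2(D)$ be centered, and put $u=(I-P)^{-1}\varphi$. Then
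$$\sum_t\mathrm E[\varphi(z_0)\varphi(z_t)]=\|u\|^2-\|Pu\|^2\ge(1-\theta^2)\|u\|^2\ge\frac{1-\theta}{1+\theta}\|\varphi\|^2 .$$
Apply this to the coordinates of $\varepsilon g_x$ in an orthonormal basis of $L^2(\mu)$. We get
$$\sum_ta_t\ge\frac{1-\theta}{1+\theta}\int\sigma^2n_\lambda\,d\mu>0.$$
By Step 1 above, the sequence is not cancelling. The bound on the ratio then follows from (10) and Theorem 1.

It remains to estimate $\theta$. Under Definition 1, $P$ contracts the oscillation of a bounded function by the factor $2\gamma\rho$, and its adjoint $P^*$ does not increase it. So $\langle\varphi,(P^*P)^k\varphi\rangle=O((2\gamma\rho)^k)$ for bounded centered $\varphi$. Such functions are dense among the centered ones, and the spectral theorem gives $\theta^2\le2\gamma\rho$. In the reversible case $(P^*P)^k=P^{2k}$, and the same argument gives $\theta\le\rho$. □

**Proof of Theorem 2.** Let $\nu_x$ be the law of $\varepsilon$ given $x$, and let $n$ be as in Lemma 6. Consider the set of pairs $(x,\Gamma)\in\mathcal X\times\mathcal M$ such that $\Gamma$ is a pure plan for $\nu_x$. This set is Borel, because purity means that finitely many semicontinuous functions vanish. By Lemma 7, almost all its sections are nonempty. The Jankov–von Neumann theorem [26, Theorem 18.1] therefore gives a $\mu$-measurable selection $x\mapsto\Gamma_x$, which we may take to be Borel after changing it on a null set.

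We first define a chain on triples $(x,u,i)$. If $i$ is not the last position of $u$, move to $(x,u,i+1)$. Otherwise draw $x'\sim\mu$ and $u'\sim(n+\frac12)\Gamma_{x'}$, and move to $(x',u',1)$. The law $\mu(dx)\hat\Gamma_x(du,i)$ is stationary. Each new block has length $n$ or $n+1$ with equal probabilities, independently of its input and of the past. So properties (i)–(iii) hold with noise $\varepsilon=u_i$.

From any state, a new block starts within $n+1$ steps. Every integer that is at least $n^2$ is a sum of terms equal to $n$ or $n+1$. Hence, with $N=n^2+n+1$, a new block starts exactly at step $N$ with probability at least $2^{-N}$. This is Doeblin's condition. It gives uniform ergodicity with constants depending only on $n$ [27, Theorem 16.2.4].

It remains to move the chain to $\mathcal Z$. The map
$$\Phi(x,u,i)=(x,f^*(x)+u_i)$$
sends the stationary law to $D$. By purity, each function $\Lambda$ in the proof of Lemma 7 equals its conditional expectation given $(x,u_i)$. Thus there is a Borel map $\Phi'$ with $\Phi'\circ\Phi=\mathrm{id}$ almost surely.

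Restrict the chain to those triples $(x,u,i)$ for which this identity holds at every position of $u$. This set has full measure and is absorbing. The map $\Phi$ is injective on it, so it is a Borel isomorphism onto a Borel subset of $\mathcal Z$. Transport the transition kernel by $\Phi$, and put $P(z,\cdot)=D$ for $z$ outside the image. The resulting Markov chain on $\mathcal Z$ has all the stated properties. □

**Proof of Theorem 3.** We apply the leave-one-out method of [28,29] to whole blocks. Condition on the positions of the blocks.

The blocks contained in $\{1,\dots,m\}$ have lengths $L_j\le n+1$ and i.i.d. inputs $X_j\sim\mu$. The remaining times form a set $I$ with $|I|\le2n$, so $\sum_jL_j\ge m/2$. Since the noise sums to zero on each block, $f_{\mathbf z,\lambda}$ minimizes
$$\mathcal J(f)=\frac1m\sum_jL_j(f-f^*)^2(X_j)+\frac1m\sum_{t\in I}\big(f(x_t)-y_t\big)^2+\lambda\|f\|_K^2 .$$

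Put $e_j=(f_{\mathbf z,\lambda}-f^*)(X_j)$ and $a=(n+1)\kappa^2/(\lambda m)$. If the $j$th term is deleted, the objective remains $2\lambda$-strongly convex, and its gradient at $f_{\mathbf z,\lambda}$ has norm at most $2L_j\kappa|e_j|/m$. So the minimizer moves by at most $a|e_j|$ in the supremum norm.

Now replace $X_j$ by an independent copy $X_j'$. Let $f'$ be the new minimizer, and put $e_j'=(f'-f^*)(X_j')$. Comparing both minimizers with that of the deleted problem gives
$$|(f'-f^*)(X_j)|\le(1+a)|e_j|+a|e_j'|.$$
The function $f'$ is independent of $X_j$ and has the same law as $f_{\mathbf z,\lambda}$. Also $e_j'$ has the same law as $e_j$. Therefore
$$\mathrm E\|f_{\mathbf z,\lambda}-f^*\|_\mu^2\le(1+2a)^2\,\mathrm Ee_j^2 .$$
Multiply by $L_j/m$ and sum over $j$. Since $m^{-1}\sum_jL_je_j^2\le\mathcal J(f_{\mathbf z,\lambda})\le\mathcal J(f_\lambda)$, we obtain
$$\mathrm E\|f_{\mathbf z,\lambda}-f^*\|_\mu^2\le2(1+2a)^2\,\mathrm E\mathcal J(f_\lambda)\le2(1+2a)^2\Big(2\mathcal D(\lambda)+\frac{4nB^2}m\Big).$$
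Averaging over the positions of the blocks completes the proof. □

## 5. Conclusions

For Sobolev-type kernels, a stationary uniformly ergodic Markov chain affects the leading term of the risk of least-square regularized regression only through repeated inputs. Its effective sample size has order $m^2$ when the noise cancels over those repetitions, and order $m$ otherwise. The first case can be realized for every bounded noise with an almost everywhere continuous density. It requires a nonreversible chain, and it cannot be produced by rapidly mixing selection from independent data.

Three questions remain. The first is to characterize the singular noise laws that admit a cancelling chain; Example 1 and Corollary 2(iv) show that arithmetic plays a role. The second is to find the slowest mixing rate for which the dichotomy survives. The third is to give a finite-sample form of Theorem 1, which would describe the passage from Example 1 to Example 2 when the shift $a$ decreases with $m$.
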